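# The exponential rate of low-degree learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eskenazis, Ivanisvili and Streck showed that learning a bounded function of degree $d$ on $\{-1,1\}^n$ takes at least order $2^d\log n$ examples. This is the correct order for Boolean functions. We prove that bounded functions are exponentially harder. At every fixed nontrivial accuracy, for large $d$ and then large $n$, their query complexity and metric entropy lie between $2.03^d\log n$ and $2.51^d\log n$. For the polynomials of degree $d=2T$ computed by $T$-query quantum algorithms, we determine the exact rate, which is $2^{d+o(d)}\log n$.

The lower bound comes from Boolean functions of approximate degree $d$ that are almost uncorrelated with all juntas on $2.03^d$ variables. The upper bounds come from robust forms of the Schwartz–Zippel lemma, which are stronger than what moment comparison can give.

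## 1 Introduction

A function $f$ on the hypercube $\Omega_n=\{-1,1\}^n$, with values in $\mathbb R$ or in a Hilbert space, has a Walsh expansion $f=\sum_S\hat f(S)w_S$, where $w_S(x)=\prod_{i\in S}x_i$. Its degree is the largest size of a set $S$ with $\hat f(S)\ne0$. We equip $\Omega_n$ with the uniform probability measure and write $|\cdot|$ for Hilbert space norms. Logarithms are natural.

### 1.1 Learning bounded polynomials

Denote by $\mathscr F_{n,d}$ the set of functions $\Omega_n\to[-1,1]$ of degree at most $d$. We measure the size of a class $\mathscr F$ in two ways.

- The *query complexity* $\mathsf Q_r(\mathscr F,\varepsilon,\delta)$ is the least number of independent uniform examples $(X,f(X))$ from which one can produce, for every $f\in\mathscr F$, a function $h$ with $\|h-f\|_{L_2}^2\le\varepsilon$ with probability at least $1-\delta$.
- The *metric entropy* is $\log\mathsf N(\mathscr F,\sqrt\varepsilon)$, where $\mathsf N(\mathscr F,r)$ is the least number of $L_2$-balls of radius $r$, centered in $\mathscr F$, that cover $\mathscr F$.

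The algorithm of Linial, Mansour and Nisan [LMN93] learns $\mathscr F_{n,d}$ from about $n^d$ examples. Eskenazis and Ivanisvili [EI22] used the Bohnenblust–Hille inequality to make the dependence on $n$ logarithmic. With the recent polynomial estimates for the Bohnenblust–Hille constants [Iva26, STV26], their bound becomes $\varepsilon^{-d-1}d^{O(d)}\log(n/\delta)$.

Eskenazis, Ivanisvili and Streck [EIS23] studied the coefficient of $\log n$. At fixed accuracy and for large $n$, they bounded both quantities from below by a multiple of $2^d\log n$, and the entropy from above by $2^{O(d)}\log n$. Their hard instances are decision trees in which $d-1$ address bits select one of $2^{d-1}$ unknown variables. No Boolean example can do better, since a Boolean function of degree $d$ depends on $O(2^d)$ variables [NS94, CHS20].

It is natural to ask whether $2$ is also the right base for $\mathscr F_{n,d}$. Our main result is that it is not.

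**Theorem 1.** *There are universal constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $\varepsilon\in[e^{-cd},1-e^{-cd}]$, $\delta\in(0,1)$ and $n\ge n_0(d,\delta)$. Then*
$$2.03^d\log n\le \mathsf Q_r(\mathscr F_{n,d},\varepsilon,\delta)\le 2.51^d\log n,$$
*and the same two bounds hold for $\log\mathsf N(\mathscr F_{n,d},\sqrt\varepsilon)$.*

The zero hypothesis has error at most $1$, so the theorem covers every fixed nontrivial accuracy. The lower bound also applies to randomized algorithms that choose their queries adaptively. We do not determine the exact base for $\mathscr F_{n,d}$, nor do we prove that a limiting base exists. The upper bound concerns the number of examples and not the running time.

We do find the exact base for the most prominent family of bounded polynomials. Let $\mathscr Q_{n,T}$ consist of the expected outputs of quantum algorithms that make $T$ queries to $x\in\Omega_n$ and return $\pm1$. By [BBCMW01], $\mathscr Q_{n,T}\subseteq\mathscr F_{n,2T}$.

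**Theorem 2.** *Fix $\eta,\varepsilon,\delta\in(0,1)$. If $T$ is large enough, and $n$ is large enough in terms of $T$, then*
$$(4-\eta)^T\log n\le \mathsf Q_r(\mathscr Q_{n,T},\varepsilon,\delta)\le(4+\eta)^T\log n,$$
*and the same two bounds hold for $\log\mathsf N(\mathscr Q_{n,T},\sqrt\varepsilon)$.*

### 1.2 Juntas and approximate degree

A *$k$-junta* is a function of at most $k$ of the variables. Dinur, Friedgut, Kindler and O'Donnell [DFKO07] proved that every member of $\mathscr F_{n,d}$ is close to a $2^{O(d)}$-junta. The explicit bound $7.25^d$ follows by combining the moment comparison of [EI20] with the influence bound of [FHKL16]. Behind Theorem 1 is the following two-sided refinement.

**Theorem 3.** *There is a universal $c>0$ such that the following hold for all large $d$.*

*(a) Every $f\in\mathscr F_{n,d}$ is within $L_2$-distance $e^{-cd}$ of a $2.51^d$-junta.*

*(b) For some $n$, there are $F:\Omega_n\to\{-1,1\}$ and $f\in\mathscr F_{n,d}$ with $\|F-f\|_{L_\infty}\le e^{-cd}$ such that*
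$$|\mathbb E[Fh]|\le e^{-cd}\|h\|_{L_2}\quad\text{for every }2.03^d\text{-junta }h.$$

Ambainis and de Wolf [AdW14] constructed Boolean functions of approximate degree $d$ with $d^{\Omega(d)}$ relevant variables, but almost all of those variables are negligible in $L_2$. Part (b) shows that, for approximate degree, the bound of Nisan and Szegedy [NS94] fails even on average, and even when the uniform error is exponentially small.

### 1.3 Robust Schwartz–Zippel inequalities

A nonzero function of degree $d$ is nonzero on a set of measure at least $2^{-d}$. The results above reduce to a robust version of this fact. How small can a set be if a polynomial is nearly maximal on it and has a noticeable part of its mass there? Put
$$\beta=\sqrt{3^9/5^5}=2.5096\ldots$$

**Theorem 4.** *For every $\eta>0$ there are $\alpha,d_0>0$ with the following property. Let $q$ be a Hilbert space valued function on $\Omega_n$ of degree at most $d$, where $d\ge d_0$, and suppose $|q|\le1$ everywhere.*

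*(i) If $\mathbb E|q|^2\le(4+\eta)^{-d}$, then $\mathbb P\{|q|\ge e^{-\alpha d}\}\le e^{-\alpha d}\,\mathbb E|q|^2$.*

*(ii) If $\mathbb E|q|\le(\beta+\eta)^{-d}$, then $\mathbb P\{|q|\ge e^{-\alpha d}\}\le e^{-\alpha d}\,\mathbb E|q|$.*

The constant $4$ is optimal, as one sees by truncating the indicator of a point of $\Omega_{2d}$ at degree $d$. The construction in Section 2 shows that $\beta$ cannot be replaced by $2.03$.

The closest earlier results are the uncertainty principles of Polyanskiy and Samorodnitsky [PS19], which impose no bound on $\|q\|_{L_\infty}$. Without such a bound, a polynomial can concentrate on a set of measure roughly $e^{-2d}$ in $L_2$, or $e^{-d}$ in $L_1$. The usual moment comparison argument therefore cannot give a base below $e$ (see Remark 12). Our proof uses boundedness in an essential way, through subharmonic functions of one complex variable.

### Structure of the paper

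Section 2 contains all the lower bounds. Section 3 is devoted to Theorem 4, and Section 4 derives the upper bounds from it.

## 2 Address functions and lower bounds

### 2.1 Interpolation on a Hamming sphere

In this section we fix
$$\rho=\tfrac1{250},\qquad \sigma=\sqrt{\rho(1-\rho)},\qquad \eta_0=10^{-4}.$$
Let $m$ be a large multiple of $250$ and put $k=\rho m$. Let $\Sigma_r\subseteq\Omega_m$ be the set of points with exactly $r$ negative coordinates. A function is *symmetric* if it is constant on each $\Sigma_r$. We write $P_s$ for the projection onto degree at most $s$, and $\|\cdot\|_{\ell_2}$ for the unnormalized Euclidean norm.

We approximate the point masses on $\Sigma_k$ by products of two polynomials. One factor is a point mass truncated at degree about $m/2$, as in van Dam's oracle interrogation [vD98]. The other is concentrated on $\Sigma_k$, as in the linear programming bound for codes [MRRW77, FT05]. The second factor converts the $\ell_2$ error of the first into an $\ell_1$ error.

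**Lemma 5.** *There are a universal $c_1>0$ and, for large $m$, real functions $(\phi_a)_{a\in\Sigma_k}$ on $\Omega_m$ of degree at most $(1-\sigma+2\eta_0)m$ such that*
$$W=\Big(\sum_{a\in\Sigma_k}(\phi_a-\mathbf 1_a)^2\Big)^{1/2}$$
*satisfies $\max W\le e^{-c_1m}$ and $\sum_xW(x)\le e^{-c_1m}|\Sigma_k|$.*

*Proof.* Let $u$ equal $\rho^{r/2}(1-\rho)^{(m-r)/2}$ on $\Sigma_r$. It is a tensor power of a unit vector whose degree-one part has squared norm
$$\tfrac12\big(\sqrt{1-\rho}-\sqrt\rho\big)^2=\tfrac12-\sigma.$$
Its squared mass is therefore distributed over the degrees according to $\mathrm{Bin}(m,\frac12-\sigma)$. For $s=(\frac12-\sigma+\eta_0)m$, Hoeffding's inequality gives $\|u-P_su\|_{\ell_2}^2\le e^{-2\eta_0^2m}$.

On the other hand, $\sum_{\Sigma_k}u^2\ge1/(m+1)$, since $k$ is the mode of $\mathrm{Bin}(m,\rho)$. So the symmetric function $P_su$ is at least $u/2$ on $\Sigma_k$. Normalizing it gives a symmetric function $q$ of degree at most $s$ with
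$$q=1\text{ on }\Sigma_k,\qquad \|q\|_{\ell_2}^2\le4(m+1)|\Sigma_k|.\tag{1}$$

The function $q$ may be huge on small spheres, and we use a projection to remove them. By Young's rule (see [Dia88]), the permutation representation of $S_m$ on $\mathbb R^{\Sigma_r}$ is the direct sum of the pairwise inequivalent irreducible representations $V_j$, $0\le j\le\min\{r,m-r\}$. Here $\dim V_j=\binom mj-\binom m{j-1}$.

Put $\ell=\lfloor\eta_0^2m/20\rfloor$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{\Omega_m}$ onto the isotypic components with $j\ge k-\ell$. It is a linear combination of coordinate permutations and commutes with all of them. Hence it does not raise degrees, and it preserves each $\mathbb R^{\Sigma_r}$. Functions in its range vanish on $\Sigma_r$ unless $k-\ell\le r\le m-k+\ell$.

With $P=P_{(1/2+\eta_0)m}$, define $\phi_a=q\cdot\Pi P\mathbf 1_a$. This function has the required degree, and by (1),
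$$\phi_a-\mathbf 1_a=(\Pi-I)\mathbf 1_a+q\cdot\Pi(P-I)\mathbf 1_a.$$
Thus $W\le W_1+W_2$, where $W_1$ and $W_2$ are the Euclidean norms over $a$ of the two terms. Both are symmetric.

The function $W_1$ is supported on $\Sigma_k$. The sum $\sum_xW_1(x)^2$ is the rank of $I-\Pi$ on $\mathbb R^{\Sigma_k}$, which equals $\binom m{k-\ell-1}\le249^{-\ell}|\Sigma_k|$. Therefore $W_1\le249^{-\ell/2}\mathbf 1_{\Sigma_k}$.

The squared mass of $\mathbf 1_a$ is distributed over the degrees according to $\mathrm{Bin}(m,\frac12)$, so $\|(P-I)\mathbf 1_a\|_{\ell_2}^2\le e^{-2\eta_0^2m}$. By Cauchy–Schwarz and (1),
$$\sum_xW_2(x)\le2\sqrt{m+1}\,e^{-\eta_0^2m}|\Sigma_k|.$$
Every sphere on which $W_2$ is nonzero has at least $\binom m{k-\ell}\ge500^{-\ell}|\Sigma_k|$ points. Since $500^\ell\le e^{\eta_0^2m/2}$, symmetry gives $\max W_2\le2\sqrt{m+1}\,e^{-\eta_0^2m/2}$. ∎

### 2.2 Address schemes

An *address scheme with parameters $(m,\nu,\xi)$* consists of a partition of $\Omega_m$ into $M\le2^m$ possibly empty cells $C_j$, a function $g:\Omega_m\to\{-1,1\}$, and real functions $p_1,\dots,p_M$ on $\Omega_m$, such that:

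- **(A1)** $\mathbb P(C_j)\le\nu$ for every $j$.
- **(A2)** $\sum_j|p_j|\le1$ and $\sum_j|p_j-g\mathbf 1_{C_j}|\le\xi$ at every point.
- **(A3)** All values of all the $p_j$ are integer multiples of a single number, which is at least $16^{-m}$.

For $n>m$ and a map $\iota:\{1,\dots,M\}\to\{1,\dots,n-m\}$, define two functions on $\Omega_m\times\Omega_{n-m}$ by
$$f_\iota(x,y)=\sum_jp_j(x)y_{\iota(j)},\qquad F_\iota(x,y)=g(x)\sum_j\mathbf 1_{C_j}(x)y_{\iota(j)}.$$
Then $F_\iota$ is Boolean, $|f_\iota|\le1$, and $|f_\iota-F_\iota|\le\xi$. Condition (A3) limits the information carried by one real-valued example.

**Proposition 6.** *There is a universal $c_2>0$ such that for every large $d$ there is an address scheme with $m\le2d$, $\nu=2.037^{-d}$, $\xi=e^{-c_2d}$ and $\deg p_j\le d-1$ for all $j$.*

*Proof.* Let $m$ be the largest multiple of $250$ with $(1-\sigma+2\eta_0)m\le d-1$. If $h_2$ denotes binary entropy in bits, then $\mathbb P(\Sigma_k)\le2^{-(1-h_2(\rho))m}$. Numerically,
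$$1-h_2(\rho)>0.9623,\qquad 1-\sigma+2\eta_0<0.9371,\qquad \frac{0.9623}{0.9371}>1.0268>\log_22.037.$$
So $\mathbb P(\Sigma_k)\le2.037^{-d}$ for large $d$.

Choose $M=\lceil m/\mathbb P(\Sigma_k)\rceil\le2^m$ independent uniform points $z_j\in\Omega_m$, and write $xz_j$ for the coordinatewise product. A fixed $x$ lies in none of the sets $z_j\Sigma_k$ with probability at most $e^{-m}$. The variables $e^{c_1m}W(xz_j)$ are independent, lie in $[0,1]$, and have total mean at most $2m$. By Chernoff's bound, their sum exceeds $5m$ with probability at most $e^{-m}$. A union bound over $x$ lets us fix the $z_j$ so that the sets $z_j\Sigma_k$ cover $\Omega_m$ and
$$\sum_jW(xz_j)\le5me^{-c_1m}\qquad\text{for all }x.\tag{2}$$
Choose a partition with $C_j\subseteq z_j\Sigma_k$. It satisfies (A1).

Next let the values $g(a)$ be independent random signs, and put
$$\tilde p_j(x)=\sum_{a\in C_j}g(a)\phi_{az_j}(xz_j).$$
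The difference $\tilde p_j(x)-g(x)\mathbf 1_{C_j}(x)$ is a Rademacher sum of variance at most $W(xz_j)^2$. Its modulus exceeds $3\sqrt m\,W(xz_j)$ with probability at most $2e^{-9m/2}$. There are at most $4^m$ pairs $(x,j)$, so by (2) some choice of $g$ satisfies
$$\sum_j|\tilde p_j-g\mathbf 1_{C_j}|\le15m^{3/2}e^{-c_1m}\qquad\text{everywhere}.$$

Round each Walsh coefficient of each $\tilde p_j$ towards zero to a multiple of $8^{-m}$. The last sum is then at most $\xi_0=15m^{3/2}e^{-c_1m}+2^{-m}$. Dividing the rounded polynomials by $1+\xi_0$ gives (A3), and gives (A2) with error $2\xi_0$. ∎

*Proof of Theorem 3(b).* Use this scheme with $n=m+M$ and $\iota$ the identity, and take $F=F_\iota$ and $f=f_\iota$. Let $h$ be a $2.03^d$-junta, and let $J$ index the $y$-variables on which it depends. Then
$$|\mathbb E[Fh]|\le\big\|\mathbb E[F\mid x,y_J]\big\|_{L_2}\|h\|_{L_2},$$
and
$$\big\|\mathbb E[F\mid x,y_J]\big\|_{L_2}^2=\sum_{j\in J}\mathbb P(C_j)\le(2.03/2.037)^d.\qquad∎$$

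### 2.3 Entropy and query complexity

The next lemma adapts the counting argument of [EIS23] to address schemes.

**Lemma 7.** *Suppose that $\mathscr F$ contains all the functions $f_\iota$ of a scheme with parameters $(m,\nu,\xi)$, and that $(\sqrt\varepsilon+\xi)^2\le1-\theta$ for some $\theta>0$. If $n\ge n_0(m,\nu,\theta,\delta)$, then both $\mathsf Q_r(\mathscr F,\varepsilon,\delta)$ and $\log\mathsf N(\mathscr F,\sqrt\varepsilon)$ are at least $\frac{\theta}{10m\nu}\log n$.*

*Proof.* Fix any $h:\Omega_n\to\mathbb R$. For a nonempty cell, let $\|\cdot\|_{(j)}$ be the $L_2$-norm for the uniform probability measure on $C_j\times\Omega_{n-m}$, and set
$$\Lambda_j=\{i:\|h-gy_i\|_{(j)}^2\le1-\theta/2\}.$$
The average squared distance from any vector to $r$ orthonormal vectors is at least $1-1/r$. Hence $|\Lambda_j|\le2/\theta$.

If $\|h-f_\iota\|_{L_2}^2\le\varepsilon$, then
$$\sum_j\mathbb P(C_j)\|h-gy_{\iota(j)}\|_{(j)}^2=\|h-F_\iota\|_{L_2}^2\le1-\theta<(1-\theta/2)^2.$$
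So the cells with $\iota(j)\in\Lambda_j$ have total measure at least $\theta/2$, and there are at least $\theta/(2\nu)$ of them. For uniformly random $\iota$ and large $n$, it follows that
$$\mathbb P_\iota\{\|h-f_\iota\|_{L_2}^2\le\varepsilon\}\le p_*:=2^M\Big(\frac2{\theta(n-m)}\Big)^{\theta/(2\nu)}.$$
In particular, $\mathsf N(\mathscr F,\sqrt\varepsilon)\ge1/p_*$.

By (A3), all the $f_\iota$ take values in one set of size at most $2\cdot16^m+1\le e^{4m}$. Fix the randomness of a learner, including its sample points. With $Q$ examples or adaptive queries, it can then output at most $e^{4mQ}$ different hypotheses on these functions. Averaging over its randomness gives $1-\delta\le e^{4mQ}p_*$. Both bounds follow by taking logarithms. ∎

*Proof of the lower bounds in Theorems 1 and 2.* For Theorem 1, apply Lemma 7 to Proposition 6 with $\theta=e^{-cd}/2$, where $c<\min\{c_2,\log(2.037/2.03)\}$.

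For Theorem 2, let $m=2T-\lceil T^{2/3}\rceil$ and $B=\sum_{r<T}\binom mr$, so that $B/2^m\to1$. Van Dam's algorithm [vD98] uses $T-1$ queries to prepare the state $B^{-1/2}\sum_{|S|<T}w_S(x)|S\rangle$, and measures it in the Hadamard basis. It returns $j\in\Omega_m$ with probability
$$p_j(x)=\frac1{2^mB}\Big(\sum_{|S|<T}w_S(xj)\Big)^2.$$
Since $p_x(x)=B/2^m$, these functions form a scheme with singleton cells, $g=1$, $\nu=2^{-m}$ and $\xi=o(1)$. One more query reads $y_{\iota(j)}$, so $f_\iota\in\mathscr Q_{n,T}$. Apply Lemma 7 with $\theta=(1-\varepsilon)/2$. ∎

## 3 Polynomials that are flat on small sets

We prove Theorem 4 by contradiction, so we work with sequences of examples along which $d\to\infty$. Each example consists of a function $q$ of degree at most $d$, a nonempty set $A\subseteq\Omega_n$, and a number $E$ with $1\le E=o(d)$. The dimension $n$ and the Hilbert space may vary arbitrarily, and we may assume that the Hilbert space is complex.

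For $r\in\{1,2\}$, call the sequence *$r$-flat* if
$$|q|\le1\text{ on }\Omega_n,\qquad |q|\ge e^{-E}\text{ on }A,\qquad \mathbb E|q|^r\le e^E\,\mathbb P(A).\tag{3}$$
A $1$-flat sequence is also $2$-flat. Our task is to bound $D=\log(1/\mathbb P(A))$.

Let $X$ be uniform on $A$. Given an ordering of the coordinates, let $b_i$ be the conditional expectation of $X_i$ given the earlier coordinates. The chain rule for entropy gives
$$D=\sum_i\mathbb E\,\mathsf k(b_i),\qquad \mathsf k(b)=\tfrac{1+b}2\log(1+b)+\tfrac{1-b}2\log(1-b).\tag{4}$$
The power series of $\mathsf k$ shows that $b^2/2\le\mathsf k(b)\le b^2\log2$.

For $\tau\in(0,1)$, we use the following convex approximation to $|b|$:
$$\psi_\tau(b)=\begin{cases}b^2/(2\tau),&|b|\le\tau,\\ |b|-\tau/2,&|b|>\tau.\end{cases}$$
We will prove two constraints on the biases $b_i$. The first is effective for small biases and the second for large ones.

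**Proposition 8.** *For every $2$-flat sequence and every fixed $\tau\in(0,1)$, the coordinates can be ordered so that*
$$\sum_i\mathbb E\,\psi_\tau(b_i)\le(2+o(1))d.$$

**Proposition 9.** *For every $1$-flat sequence and every ordering,*
$$\sum_i\mathbb E\Big[\Big(1-\sqrt{1-b_i^2}\Big)\mathbf 1_{\{|b_i|\ge1/30\}}\Big]\le(1+o(1))d.$$

*Proof of Theorem 4.* Suppose that (i) or (ii) fails for some $\eta$. Take counterexamples with $\alpha=1/j$ and $d\ge j$, and put $E=\alpha d$ and $A=\{|q|\ge e^{-E}\}$. They form an $r$-flat sequence, with $r=2$ in case (i) and $r=1$ in case (ii). By Markov's inequality, $\mathbb P(A)\le e^{rE}\mathbb E|q|^r$. It therefore suffices to show that $D\le(\log4+o(1))d$ when $r=2$, and that $D\le(\log\beta+o(1))d$ when $r=1$.

The ratio $\psi_\tau(b)/b^2$ is nonincreasing in $|b|$. Hence $\mathsf k(b)\le\psi_\tau(b)\log2/(1-\tau/2)$ on $[-1,1]$. The case $r=2$ follows from (4) and Proposition 8, since $\tau$ is arbitrary.

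For $r=1$, define $\lambda_1=0.7662\ldots$ and $\lambda_2=0.0769\ldots$ by
$$\lambda_1+2\lambda_2=\log\beta,\qquad \tfrac43\lambda_1+\lambda_2=\log3.$$
Consider the function
$$\Delta(b)=\lambda_1\big(1-\sqrt{1-b^2}\big)+\lambda_2b-\mathsf k(b),\qquad b\in[0,1].$$
We have $\mathsf k(\frac45)=\frac25\log\beta$ and $\mathsf k'(\frac45)=\log3$, so $\Delta(0)=\Delta(\frac45)=\Delta'(\frac45)=0$. Also,
$$\Delta''(b)=(1-b^2)^{-3/2}\big(\lambda_1-\sqrt{1-b^2}\big).$$
Thus $\Delta$ is concave up to $\sqrt{1-\lambda_1^2}<\frac45$ and convex afterwards. It is nonnegative on the convex part by tangency. It is then nonnegative on the concave part, because it is nonnegative at both endpoints of that part.

Let $\tau\le1/30$. For $|b|<1/30$ we have $\psi_\tau(b)\ge15b^2$, so $\mathsf k(b)\le\lambda_2\psi_\tau(b)$. For $|b|\ge1/30$ we have $\psi_\tau(b)\ge(1-15\tau)|b|$. Consequently, on $[-1,1]$,
$$\mathsf k(b)\le\lambda_1\big(1-\sqrt{1-b^2}\big)\mathbf 1_{\{|b|\ge1/30\}}+\frac{\lambda_2}{1-15\tau}\psi_\tau(b).$$
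Apply both propositions with the ordering from Proposition 8, and then let $\tau\to0$. This gives $D\le(\lambda_1+2\lambda_2+o(1))d$. ∎

### 3.1 Small biases

Proposition 8 rests on the fact that a subharmonic function cannot touch a concave corner from below. This is a local form of the convergence of the logarithmic integral for functions of exponential type [Koo88].

**Lemma 10.** *For all $c,C>0$ there is $\epsilon>0$ such that no subharmonic function $u$ on $\mathbb C$ satisfies all of the following:*
$$u(0)\ge-\epsilon,\qquad u(z)\le\epsilon+C\quad(|z|\le1),$$
$$u(-s)\le\epsilon,\qquad u(s)\le\epsilon-cs\qquad(0\le s\le1).$$

*Proof.* On the upper half of the unit disc, consider the bounded harmonic functions
$$v(z)=\frac c\pi\operatorname{Im}(z\log z)-c\operatorname{Re}z,\qquad \omega(z)=\frac2\pi\arg\frac{1+z}{1-z}.$$
For $s\in[0,1]$ we have $v(s)=-cs$ and $v(-s)=0$, and $v\ge-c$ on the semicircle. The function $\omega$ equals $0$ on the diameter and $1$ on the semicircle, and $\omega(z)\le2|z|$ for $|z|\le\frac12$.

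The maximum principle gives $u\le\epsilon+v+(C+c)\omega$. The same bound holds for $u(\bar z)$. So for $r\le\frac12$ and all $\varphi$,
$$u(re^{i\varphi})\le\epsilon+\frac c\pi|\sin\varphi|\,r\log r+3(C+c)r.$$
Averaging over $\varphi$ gives
$$-2\epsilon\le r\Big(\frac{2c}{\pi^2}\log r+3(C+c)\Big).$$
Choose $r$ so that the right side is negative. The inequality then fails for small $\epsilon$. ∎

*Proof of Proposition 8.* We pass to a random subcube on which $X$ is close to a product measure. There we rotate $q$ by a flow that is isometric for this product measure. Boundedness controls the flow in both time directions. If there were too many biased coordinates, low degree would force exponential decay in one direction, which Lemma 10 forbids.

**Step 1: the random subcube.** This step is a version of the pinning argument of [Mon08, RT12]. Let $R\subseteq\{1,\dots,n\}$ contain each coordinate independently with probability $t$, independently of $X$. Let $q_{R,x}$ be the restriction of $q$ to the subcube through $x$ whose free coordinates are $R$, and let $\mu_{R,x}$ be the density of $A$ in that subcube.

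Let $L$ be the operator $Lw_S=|S|w_S$. If $Y$ is uniform on $\Omega_n$ and $\lambda\ge0$, then
$$\mathbb E\frac{\|e^{\lambda L}q_{R,X}\|_{L_2}^2}{\mu_{R,X}}\le\frac{\mathbb E\|e^{\lambda L}q_{R,Y}\|_{L_2}^2}{\mathbb P(A)}=\frac1{\mathbb P(A)}\sum_S(1-t+te^{2\lambda})^{|S|}|\hat q(S)|^2.$$
By (3) and Jensen's inequality,
$$\mathbb E\log\frac{\|e^{\lambda L}q_{R,X}\|_{L_2}^2}{\mu_{R,X}}\le E+td(e^{2\lambda}-1).\tag{5}$$

Put $H(t)=\mathbb E\log(1/\mu_{R,X})$. Bonami's inequality [O'D14] states that $\|h\|_{L_4}\le\|e^{\lambda L}h\|_{L_2}$ when $e^{2\lambda}=3$. It holds for vector-valued $h$ because the noise operator has a nonnegative kernel. Since $\|q_{R,X}\|_{L_4}^2\ge e^{-2E}\mu_{R,X}^{1/2}$, inequality (5) gives
$$H(t)\le4td+6E.\tag{6}$$
In particular, $D=H(1)=O(d)$.

Define $b_{i,t}=\mathbb E[X_i\mid R,X_{R^c\setminus\{i\}}]$. For fixed $R$, the average of $\log(1/\mu_{R,X})$ equals $|R|\log2$ minus the conditional entropy of $X_R$ given $X_{R^c}$. By the chain rule, adding $i$ to $R$ increases it by the average of $\mathsf k(b_{i,t})$. Differentiating in $t$, we get
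$$H'(t)=\sum_i\mathbb E\,\mathsf k(b_{i,t}).\tag{7}$$

Let $\pi$ be the product measure on $\{-1,1\}^R$ with means $b_{i,t}$. Let $I(t)$ be the expected relative entropy, with respect to $\pi$, of the law of $X_R$ given $(R,X_{R^c})$. Since $b_{i,t}$ is independent of the event $i\in R$,
$$I(t)=H(t)-\mathbb E\sum_{i\in R}\mathsf k(b_{i,t})=H(t)-tH'(t).$$
With $t_0=\sqrt{E/d}$, we obtain from (6) that, for large $d$,
$$\int_{t_0}^{\sqrt{t_0}}\frac{I(t)}{t^2}\,dt\le\frac{H(t_0)}{t_0}\le5d.$$
So some $t\in[t_0,\sqrt{t_0}]$ has $I(t)\le10td/\log(1/t_0)$. Fix such a $t$. Then
$$t=o(1),\qquad E=o(td),\qquad I(t)=o(td).\tag{8}$$

**Step 2: the flow.** In this step, $C$ denotes constants that depend only on $\tau$. For $i\in R$, put
$$\kappa_i=\min\{1,b_{i,t}^2/\tau^2\},\qquad \gamma_i=\kappa_i/b_{i,t},$$
with $\gamma_i=0$ if $b_{i,t}=0$. Then $\gamma_i^2\le\kappa_i/\tau^2$. Define an operator on functions of one bit by
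$$G_ih(x)=\gamma_i(x-b_{i,t})h(-x).$$
Let $M_z=\bigotimes_{i\in R}e^{zG_i}$, and put
$$U(z)=\mathbb E\log\big|(M_zq_{R,X})(X_R)\big|,\qquad K=\mathbb E\sum_{i\in R}\kappa_i.$$
The function $U$ is subharmonic on $\mathbb C$, and $U(0)\ge-E$.

The identity $(1+bx)(x-b)=(1-b^2)x$ shows that $G_i$ is skew-symmetric for the inner product given by the $i$-th marginal of $\pi$. This remains true when that inner product is degenerate. So for real $s$,
$$\mathbb E_\pi|M_sq_{R,X}|^2=\mathbb E_\pi|q_{R,X}|^2\le1.$$
This is where we use the bound $|q|\le1$. Jensen's inequality gives $\mathbb E_\nu\log h\le\mathrm{KL}(\nu\|\pi)+\log\mathbb E_\pi h$ for every probability measure $\nu$ and every $h\ge0$. Applying it to the conditional law of $X_R$, we get
$$U(s)\le I(t)/2\qquad(s\in\mathbb R).\tag{9}$$

*Claim.* For $0\le s\le1$ and $|\zeta|=1$, the operator norms on $L_2(\{-1,1\})$ satisfy
$$\log\|e^{s\zeta G_i}e^{-2sL}\|\le C\kappa_is,\qquad \log\|e^{sG_i}e^{-2sL}\|\le-\kappa_is+C\kappa_is^2.$$

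*Proof.* Drop the index $i$. In the orthonormal basis $(1,x)$, the matrix $N(s)=e^{s\zeta G}e^{-2sL}$ solves $N'=NB$, where
$$B(s)=\begin{pmatrix}-\zeta\kappa&-\zeta\gamma e^{-2s}\\ \zeta\gamma e^{2s}&\zeta\kappa-2\end{pmatrix}.$$
Hence $\log\|N(s)\|\le\int_0^s\Lambda$, where $\Lambda(s)$ is the top eigenvalue of the Hermitian part of $B(s)$. Explicitly,
$$\Lambda=-1+\sqrt{(1-\kappa\operatorname{Re}\zeta)^2+v^2},\qquad v=\tfrac{|\gamma|}2\big|\zeta e^{2s}-\bar\zeta e^{-2s}\big|.$$
We always have $\Lambda\le\kappa+v^2/2\le C\kappa$, which gives the first bound. For $\zeta=1$ we have $v=|\gamma|\sinh2s$. Then $\Lambda\le-\kappa+v^2$ if $\kappa\le\frac12$, and $\Lambda\le-\kappa+v$ if $\kappa>\frac12$. In both cases $\Lambda\le-\kappa+C\kappa s$. □

By Jensen's inequality on each subcube,
$$2U(z)\le\mathbb E\log\big(\|M_zq_{R,X}\|_{L_2}^2/\mu_{R,X}\big).$$
Write $M_z=(M_ze^{-2|z|L})e^{2|z|L}$. The Claim and (5), with $\lambda=2|z|$, give
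$$U(z)\le E/2+C(td+K)|z|\qquad(|z|\le1),\tag{10}$$
$$U(s)\le E/2+(2td-K)s+C(td+K)s^2\qquad(0\le s\le1).\tag{11}$$

Suppose that $K\ge(2+c')td$ along a subsequence, for some fixed $c'>0$. For a small fixed $s_0>0$, consider the functions $u(z)=U(s_0z)/K$. By (8)–(11), they satisfy the four inequalities of Lemma 10 with fixed positive $c,C$ and with $\epsilon=o(1)$. This is impossible, so $K\le(2+o(1))td$.

Now $K=t\sum_i\mathbb E\min\{1,b_{i,t}^2/\tau^2\}$, and $\psi_\tau(b)\le\min\{1,b^2/\tau^2\}$ on $[-1,1]$. Hence
$$\sum_i\mathbb E\,\psi_\tau(b_{i,t})\le(2+o(1))d.\tag{12}$$

**Step 3: the ordering.** Give the coordinates independent uniform labels in $[0,1]$, and order them by decreasing label. If $i$ has label $s$, then $b_i$ has the law of $b_{i,s}$. So the average of $\sum_i\mathbb E\psi_\tau(b_i)$ over orderings equals
$$\int_0^1\sum_i\mathbb E\,\psi_\tau(b_{i,s})\,ds.$$

For $s\ge t$, couple the two random sets through the labels. Then $b_{i,s}$ is a conditional expectation of $b_{i,t}$. By convexity and (12), the integrand is at most $(2+o(1))d$ on $[t,1]$.

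On $[0,t]$ we use $\psi_\tau\le\mathsf k/\tau$. By (6), (7) and (8), this part of the integral is at most $H(t)/\tau=o(d)$. Some ordering does at least as well as the average. ∎

### 3.2 Large biases

For Proposition 9 we build a holomorphic family of $\ell_1$-contractions on the unit disc. It is the identity at $z=1$ and differentiates in many variables at $z=0$. Low degree forces a zero of high order at the origin, which we compare with the derivative at $z=1$, as in Julia's lemma. The operator acting on each coordinate depends on the earlier coordinates, in the spirit of the adapted drifts used for entropy inequalities in [Leh13].

*Proof of Proposition 9.* Assume that the ordering is $1,\dots,n$. View $b_i$ as a function of $(x_1,\dots,x_{i-1})$, set to $0$ on prefixes that do not occur in $A$. Call $i$ *active* at $x$ if $|b_i|\ge1/30$. By (4) and (6), the expected number of coordinates active at $X$ is at most $1800D=O(d)$.

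Fix $\theta\in(0,1)$. Implicit constants below may depend on $\theta$. For active $i$, put
$$s_i=\operatorname{sign}b_i,\qquad a_i=(1-\theta)a_*(b_i),\qquad a_*(b)=\frac{|b|}{1+\sqrt{1-b^2}}.$$
With rows and columns indexed by $(s_i,-s_i)$, define
$$k_{i,z}=\begin{pmatrix}\dfrac{z+a_i}{1+a_iz}&-\dfrac{a_i(1-z)^2}{(1-a_iz)^2}\\[2ex]0&\dfrac{(1-a_i)^2}{(1-a_iz)^2}\end{pmatrix}.$$
For inactive $i$, let $k_{i,z}$ be the identity. Set
$$F_x(z)=\sum_{y\in\Omega_n}q(y)\prod_ik_{i,z}(x_i,y_i).$$
This function is holomorphic for $|z|<1/(1-\theta)$, and $F_x(1)=q(x)$.

*The unit circle.* For $|z|=1$ and $a\in[0,1)$, we have $|z+a|=|1+az|$ and $a|1-z|^2+(1-a)^2=|1-az|^2$. So every column of $k_{i,z}$ has $\ell_1$-norm $1$. The matrix $k_{i,z}$ depends only on $x_1,\dots,x_{i-1}$. Summing over $x_n,x_{n-1},\dots,x_1$ in this order therefore gives
$$\sum_x|F_x(z)|\le\sum_y|q(y)|\le e^E|A|\qquad(|z|=1).\tag{13}$$

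*The origin.* Let $m(x)$ be the number of active $i$ with $x_i=s_i$. For each such $i$, the row used in $F_x$ is $a_i(1,-1)+O(z)$. Applying the functional $(1,-1)$ in more than $d$ distinct variables annihilates $q$. So $z^{d-m(x)}F_x(z)$ is holomorphic at $0$, and
$$V(z)=\mathbb E\log\big|z^{d-m(X)}F_X(z)\big|$$
is subharmonic for $|z|<1/(1-\theta)$. By (13), Jensen's inequality and the maximum principle, $V\le E$ on the closed unit disc. Also $V(1)\ge-E$.

*A neighborhood of $1$.* Let $z=e^w$ with $|w|$ small, and let $i$ be active. The logarithms of the two diagonal entries of $k_{i,z}$ are
$$\frac{1-a_i}{1+a_i}w+O(|w|^2)\qquad\text{and}\qquad\frac{2a_i}{1-a_i}w+O(|w|^2).$$
The off-diagonal entry is $O(|w|^2)$. Divide each row by $1+C|w|^2$ times the modulus of its diagonal entry. For a suitable constant $C$, the columns then have $\ell_1$-norm at most $1$. As in (13), it follows that
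$$\sum_x\frac{|F_x(z)|}{Z_x}\le e^E|A|,\qquad Z_x=\prod_{i\text{ active}}(1+C|w|^2)\,|k_{i,z}(x_i,x_i)|.$$
Jensen's inequality now gives
$$V(e^w)\le E+(d-\mathbb Em(X))\operatorname{Re}w+\mathbb E\log Z_X=E+(d-\Gamma)\operatorname{Re}w+O(d|w|^2),\tag{14}$$
where
$$\Gamma=\mathbb E\sum_{i\text{ active}}\Big(\frac{2a_i}{1+a_i}\mathbf 1_{\{X_i=s_i\}}-\frac{2a_i}{1-a_i}\mathbf 1_{\{X_i=-s_i\}}\Big).$$

Average $V(e^w)$ over the circle $|w|=r$. Use (14) on its right half and $V\le E$ on its left half. Subharmonicity gives
$$-E\le E+(d-\Gamma)r/\pi+O(dr^2).$$
Taking $r=\sqrt{E/d}$, we conclude that $\Gamma\le(1+o(1))d$.

Given the earlier coordinates, an active $i$ contributes $\chi(a_i)$ to $\Gamma$, where
$$\chi(a)=\frac{(1+|b_i|)a}{1+a}-\frac{(1-|b_i|)a}{1-a}.$$
The second term is omitted when $|b_i|=1$. The function $\chi$ is concave, $\chi(0)=0$, and $\chi(a_*(b_i))=1-\sqrt{1-b_i^2}$. Hence
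$$\chi(a_i)\ge(1-\theta)\Big(1-\sqrt{1-b_i^2}\Big).$$
Since $\theta$ was arbitrary, the proposition follows. ∎

## 4 Juntas and learning upper bounds

Let $\partial_if(x)=\frac12(f(x)-f(x^{(i)}))$, where $x^{(i)}$ is $x$ with its $i$-th coordinate flipped. For $J\subseteq\{1,\dots,n\}$, let $f_J=\mathbb E[f\mid x_J]$. If $f\in\mathscr F_{n,d}$, then $f_J$ and $\partial_if$ also belong to $\mathscr F_{n,d}$, and
$$\|f-f_J\|_{L_2}^2\le\sum_{i\notin J}\|\partial_if\|_{L_2}^2,\qquad \sum_i\|\partial_if\|_{L_1}\le d^2.\tag{15}$$
The first inequality follows from Parseval's identity. The second is a theorem of Filmus, Hatami, Keller and Lifshitz [FHKL16].

*Proof of Theorem 3(a).* Let $J=\{i:\|\partial_if\|_{L_1}>2.5098^{-d}\}$. By (15),
$$|J|\le d^2\,2.5098^d,\tag{16}$$
which is less than $2.51^d$ for large $d$. Since $\beta<2.5098$, Theorem 4(ii) gives a universal $\alpha>0$ such that, for every $i\notin J$,
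$$\|\partial_if\|_{L_2}^2\le e^{-\alpha d}\|\partial_if\|_{L_1}+\mathbb P\{|\partial_if|\ge e^{-\alpha d}\}\le2e^{-\alpha d}\|\partial_if\|_{L_1}.$$
By (15), we obtain
$$\|f-f_J\|_{L_2}^2\le2d^2e^{-\alpha d}.\tag{17}$$
This proves the claim for any $c<\alpha/2$. ∎

The passage from juntas to learning is the standard one.

**Lemma 11.** *Let $\mathscr F\subseteq\mathscr F_{n,d}$, $k\le n$ and $\varepsilon\in(0,1)$. Suppose that every $f\in\mathscr F$ satisfies $\|f-f_J\|_{L_2}\le\sqrt\varepsilon/4$ for some $J$ with $|J|\le k$. Put $\mathsf H=k\log n+(k+1)^d\log(9/\sqrt\varepsilon)$. Then*
$$\log\mathsf N(\mathscr F,\sqrt\varepsilon)\le\mathsf H,\qquad \mathsf Q_r(\mathscr F,\varepsilon,\delta)\le\big\lceil128\varepsilon^{-2}(\mathsf H+\log(2/\delta))\big\rceil.$$

*Proof.* The set $\mathscr F_{k,d}$ lies in the unit ball of a Euclidean space of dimension at most $(k+1)^d$. It therefore contains a $\sqrt\varepsilon/4$-net of size at most $(9/\sqrt\varepsilon)^{(k+1)^d}$. Place this net on every set of $k$ coordinates. We obtain a family $\mathcal N$ of at most $e^{\mathsf H}$ functions with values in $[-1,1]$, and every $f\in\mathscr F$ is within $\sqrt\varepsilon/2$ of one of them. Moving the centers into $\mathscr F$ at most doubles the radius, which proves the first bound.

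To learn $f$, output a member of $\mathcal N$ with the least empirical squared error. The losses lie in $[0,4]$. By Hoeffding's inequality, with probability at least $1-\delta$ all empirical errors are within $\varepsilon/4$ of their means. The output then has squared error at most $3\varepsilon/4$. ∎

*Proof of the upper bounds in Theorems 1 and 2.* For Theorem 1, choose $c<\alpha$ so small that $2.5098\,e^{2c}<2.51$. By (16) and (17), Lemma 11 applies with $k=\lfloor d^2\,2.5098^d\rfloor$ whenever $\varepsilon\ge e^{-cd}$ and $d$ is large. The terms that do not involve $n$ are absorbed once $n\ge n_0(d,\delta)$.

For Theorem 2, let $f\in\mathscr Q_{n,T}$. By [BBCMW01], the final state $\Psi(x)$ of the algorithm is a function of degree at most $T$ whose values are unit vectors. Moreover, $f=\langle O\Psi,\Psi\rangle$ for a fixed operator $O$ with $\|O\|\le1$. Therefore
$$|\partial_if|\le2|\partial_i\Psi|,\qquad \sum_i\mathbb E|\partial_i\Psi|^2\le T.$$
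Let $J=\{i:\mathbb E|\partial_i\Psi|^2>(4+\eta/2)^{-T}\}$, so that $|J|\le T(4+\eta/2)^T$. For $i\notin J$, apply Theorem 4(i) to $\partial_i\Psi$, with $\eta/2$ in place of $\eta$. It gives
$$\|\partial_if\|_{L_2}^2\le2e^{-\alpha T}\|\partial_if\|_{L_1}+\mathbb P\{|\partial_i\Psi|\ge e^{-\alpha T}\}\le e^{-\alpha T}\big(2\|\partial_if\|_{L_1}+\mathbb E|\partial_i\Psi|^2\big).$$
By (15), $\|f-f_J\|_{L_2}^2\le(8T^2+T)e^{-\alpha T}$. Lemma 11 completes the proof. ∎

**Remark 12.** The construction of $q$ in (1) works for every rational $\rho\in(0,\frac12)$ and every $\eta_0>0$. The polynomial $q^2$ has degree at most $(1-2\sigma+2\eta_0)m$. It has at least a $1/(4m+4)$ fraction of its $L_1$ mass on a set of measure at most $e^{-m\mathsf k(1-2\rho)}$. As $\rho\to\frac12$, the ratio $\mathsf k(1-2\rho)/(1-2\sigma)$ tends to $1$.

By Hölder's inequality, any moment comparison $\|p\|_{L_r}\le C^{\deg p}\|p\|_{L_1}$ with $1<r\le2$ must therefore have $C^{r/(r-1)}\ge e$. The number $C^{r/(r-1)}$ is the base that such a comparison yields when used in place of Theorem 4(ii) above. So this route cannot reach a base below $e$.
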